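# Learning in Polynomial Time When Exponentially Many Conjunctive Precursors Are Active

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical-task numerical conjunctive feature learning (HTNL) forecasts events from the counts of all keyword conjunctions. Its regularizer weights the descendants of a conjunction $v$ by $a^{|v|}$. The running-time guarantees for HTNL, and for hierarchical kernel learning in general, rely on few conjunctions being active. We ask whether sparsity is really what makes the lattice tractable, and find that the tractable regime is the dense one. For $a<1$, every near-optimal model may need exponentially many conjunctions. Nevertheless, a randomized algorithm trains HTNL to within a factor $1+\epsilon$ in time $(N/\epsilon)^{O(1/\epsilon)}$ on every input of length $N$. It never lists the conjunctions, and instead samples exactly from the iterates of an optimization over all of them. For every $a\ge1$, no constant-factor approximation runs in time $N^{o(\log N)}$ unless the randomized exponential time hypothesis fails.

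**Index Terms**—conjunctive feature learning, hierarchical kernel learning, approximation schemes, exact sampling

## 1 Introduction

The number of messages that mention "election" and "fraud" together can say more about a coming protest than the count of either word. Zhao, Chen and Ye [1] built their forecasting model HTNL on this observation. It has one feature for each of the $2^n$ conjunctions of $n$ keywords, and one convex regularizer that couples all conjunctions and locations. They allow any depth parameter $a>0$, and give an algorithm whose cost is polynomial in the size of its final active set.

That size is not controlled by the input. Take one day with a single message containing every keyword, and one day with an empty message. If $a<1$, every model within a factor two of optimal uses exponentially many conjunctions (Proposition 1). No method that lists its features can then be efficient. This leads to our question: *can HTNL be trained in polynomial time when its solution is not sparse?*

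Three obstacles stand in the way. **1) No small support.** The weights and the terms of the regularizer are both exponentially many, so the solution must be stored implicitly. **2) Cancellation among counts.** Messages from days with opposite labels enter the dual with opposite signs, and sampling noise could swamp what remains. **3) Nested estimation.** Each optimization step requires averages over the previous iterate. Polynomially many samples at each of logarithmically many steps would take quasi-polynomial time.

This paper overcomes all three. Its contributions are as follows:

- **Give a polynomial-time approximation scheme for the dense regime.** Theorem 3 covers every $a<1$, every inner exponent $p\in(1,2]$, and arbitrary messages, labels and neighborhoods. To our knowledge, it is the first guarantee for this regularizer that is polynomial in the input alone.
- **Prove two dimension-free inequalities for the lattice norm.** One prevents good models from concentrating. The other shows that $m$ distinct messages cancel by at most a factor polynomial in $m$.
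- **Design an optimization method whose iterates can be sampled exactly.** A sample from one round costs at most 28 expected samples from the previous round.
- **Locate the boundary of tractability.** Under the randomized exponential time hypothesis, HTNL has a polynomial-time constant-factor approximation if and only if $a<1$ (Theorems 3 and 4).

Section 2 discusses earlier work, and Section 3 states the problem. Sections 4 and 5 give the structural results and the algorithm. Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**Hierarchical kernel learning.** Bach [2] applied the penalties of Zhao, Rocha and Yu [5] to exponentially large graphs of kernels, with complexity polynomial in the number of selected kernels. Jawanpuria, Nath and Ramakrishnan [3] extended this to $p\in(1,2]$, multiple tasks and rule ensembles. HTNL [1] added counts and geographical neighborhoods. Song, Cai and Zhao [4] recently compared four families of HTNL solvers and identified their shared active-set rule as the bottleneck. All these methods store the active features explicitly.

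**Sampling from implicit iterates.** Kapralov et al. [6] simulated a logarithmic-depth matching algorithm by recursive sampling. The closest work to our method is that of Cohen and Roghani [7]. They use Bernoulli factories [8] to sample exactly from the iterates of a fractional matching algorithm, with constant expected branching, and that principle is theirs. Their cost is $\Delta^{O(1/\epsilon)}$ for maximum degree $\Delta$, whereas the ancestor relation of our lattice has degree $2^n$. We remove this dependence through Section 4, and we need a different update for overlapping $\ell_p$ norms. Our outer loop is a variant of Gilbert's algorithm [10], and our first-round sampler uses mixtures in the manner of Karp, Luby and Madras [9].

**Inequalities on the cube.** Lemma 2 follows the two-point method of hypercontractivity [11]. Lemma 3 is an analogue, for the lattice norm, of the noisy population recovery bounds of Lovett and Zhang [12] and of De, Saks and Tang [13]. It uses their idea of attenuating distant points, together with complex analysis of the kind used in [14]. The lower bound combines three standard tools: block encodings [17], Chebyshev approximation of OR [15], and sparsification of polynomials by sampling [16].

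## 3 Problem Formulation

Let $V$ be a set of $n$ keywords. A message is a set $x\subseteq V$. For each location $s\in S$ and time $t\in T$, the input gives a multiset $X_{s,t}$ of messages and a label $Y_{s,t}\in\{-1,1\}$. The locations are partitioned into neighborhoods $g\in G$.

We allow each keyword a rational scale $\sigma_j>0$. For any numbers indexed by keywords, we write products as in $\sigma(u)=\prod_{j\in u}\sigma_j$. The numerical conjunctive feature (NCF) of $u\subseteq V$ is

$$\phi_u(X)=\sigma(u)\,|\{x\in X:u\subseteq x\}|.$$

The features of [1] are the case $\sigma_j\equiv1$.

Let $D(v)=\{u:u\supseteq v\}$ and $\|\omega\|_G=\sum_{g\in G}\|\omega_g\|_2$. For a vector $w=(w_u)$ and a matrix $W=(W_{s,u})$, the regularizer is

$$\Omega(w)=\sum_{v\subseteq V}a^{|v|}\|w_{D(v)}\|_p,\qquad \Omega(W)=\Omega\big((\|W_{\cdot,u}\|_G)_u\big).\tag{1}$$

We write $\Omega^*$ for the dual of the vector norm. A model $W$ gives message $x$ the *score* $F_s(x)=\sum_{u\subseteq x}\sigma(u)W_{s,u}$ at location $s$, and its forecast adds up the scores of a day's messages. Training minimizes

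$$J(W,b)=C\sum_{s,t}\Big(1-Y_{s,t}\Big(b_s+\sum_{x\in X_{s,t}}F_s(x)\Big)\Big)_++\tfrac12\Omega(W)^2.\tag{2}$$

This is the objective of [1], with one intercept per location as in its dual problem. Denote its minimum by $J^*$.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $N$ | Bit length of the input, including $C$ and the scales |
| $x_1,\dots,x_m$ | The distinct training messages, $m\ge1$ |
| $\mathcal U$ | The conjunctions contained in some $x_i$ |
| $q$ | The conjugate exponent $p/(p-1)$ |
| $Q$ | The number of training scores, $m\cdot\lvert S\rvert$ |

Throughout Sections 4 and 5 we fix rational constants $p\in(1,2]$ and $0<a<\underline\sigma$, and assume that **every $\sigma_j\ge\underline\sigma$**. Implicit constants depend only on $a,p,\underline\sigma$.

For unscaled counts, the assumption says $a<1$. It also covers the value $a=2$ used in [1] if each keyword indicator is divided by its root mean square and occurs in at most a fifth of the messages.

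## 4 Model

### 4.1 The best model for one message

Let $\theta_j>0$ be the unique solution of

$$\theta_j^{\,p-1}+a\kappa_j=\sigma_j,\qquad\text{where }\kappa_j=(1+\theta_j^p)^{1/q}.\tag{3}$$

It exists because the left side increases from $a$ to infinity with $\theta_j$. Moreover $\theta_j\ge\underline\theta>0$, where $\underline\theta$ is the solution for $\underline\sigma$. Put $\gamma_j=\kappa_j/(1+\sigma_j\theta_j)$, and define two vectors for each message $x$:

$$\varphi^x_u=\frac{\sigma(u)}{\kappa(x)}\mathbf 1[u\subseteq x],\qquad h^x_u=\gamma(x)\theta(u)\mathbf 1[u\subseteq x].$$

Thus $F_s(x)=\kappa(x)\langle\varphi^x,W_{s,\cdot}\rangle$. We abbreviate $\varphi^{x_i},h^{x_i}$ to $\varphi^i,h^i$.

Let $\Pi_u$ be the law of the random subset of $u$ that keeps each $j$ independently with probability $a\kappa_j/\sigma_j$.

**Lemma 1.** *The norm $\Omega$ is multiplicative on tensor products over keywords. We have $\Omega(h^x)=\langle\varphi^x,h^x\rangle=1$, and for $v\subseteq u\subseteq x$,*

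$$a^{|v|}\big(h^x_u/\|h^x_{D(v)}\|_p\big)^{p-1}=\varphi^x_u\,\Pi_u(v).\tag{4}$$

The proof is in Appendix A. By Lemma 1, $\mu^x_u=\varphi^x_uh^x_u$ is a product probability distribution on the subsets of $x$.

### 4.2 Weights cannot concentrate

**Lemma 2.** *There is a constant $r>1$ such that, for every message $x$ and every vector $w$,*

$$\sum_{u\subseteq x}\mu^x_u\,\big(|w_u|/h^x_u\big)^r\le\Omega(w)^r.\tag{5}$$

The proof is in Appendix B. In particular $\langle\varphi^x,|w|\rangle\le\Omega(w)$. Hence $\kappa(x)$ is the largest score that a model of norm one can give to $x$. The gain from exponent $1$ to exponent $r$ is what will keep the number of optimization rounds logarithmic in $N$.

### 4.3 Messages cannot cancel

**Lemma 3.** *There is a constant integer $\beta$ such that, for all distinct $x_1,\dots,x_m$ and all $c\in\mathbb R^m$,*

$$\Omega^*\Big(\sum_ic_i\varphi^i\Big)\ge m^{-\beta}\|c\|_\infty.$$

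The proof is in Appendix C.

Fix rationals $\bar\kappa_i\in[\kappa(x_i),2\kappa(x_i)]$. Define the normalized training scores, their range, and its support function:

$$y(W)_{s,i}=F_s(x_i)/\bar\kappa_i,\qquad \mathcal Y=\{y(W):\Omega(W)\le1\},\qquad H(c)=\max_{y\in\mathcal Y}\langle c,y\rangle.$$

Lemma 2 bounds $\mathcal Y$ from outside. Lemma 3, applied to the location containing the largest entry of $c$, gives $H(c)\ge\rho\|c\|_2$ with $\rho=1/(2Qm^\beta)$. Therefore

$$\{y:\|y\|_2\le\rho\}\subseteq\mathcal Y\subseteq[-1,1]^{S\times m}.\tag{6}$$

## 5 Optimization Algorithm

Fix rational accuracies $0<\xi\le\epsilon\le1/10$, and put $\delta=\xi\rho/3$.

### 5.1 Reduction to a subproblem

The subroutine $\mathrm{Price}(c,\lambda)$ takes a Euclidean unit vector $c\in\mathbb R^{S\times m}$ and a number $\lambda\in[\rho/2,m]$. It returns an implicit model $W'$ and a vector $\hat y$ such that, with high probability,

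$$\Omega(W')\le1,\qquad\|\hat y-y(W')\|_2\le\delta,\tag{7}$$

$$\langle c,y(W')\rangle\ge(1-3\epsilon)\lambda\quad\text{whenever }\lambda\le(1-\epsilon)H(c).\tag{8}$$

Let $\mathcal L(y)$ be the loss term of (2), minimized over $b$, when the normalized training scores equal $y$. Algorithm 1 guesses the norm $\tau$ and loss $\ell$ of an optimal model. It uses the following bounds on $J^*$, where $M$ is the total number of messages:

$$J_0=\min\Big\{C,\ \tfrac12\Big(M\prod_j\frac{\sigma_j}{a}\Big)^{-2}\Big\},\qquad J_1=C|S||T|.$$

**Algorithm 1** Training without an active set

1. If no location has both labels, return $W=0$ and intercepts of zero loss.
2. Put $\alpha=\delta^2/(64Q)$. Perform Steps 3–7 for every pair $(\tau,\ell)$ of integer powers of $1+\epsilon$ with $\tau^2/2,\ \ell\in[\epsilon J_0,2J_1]$.
3. Let $\mathcal C=\{y:\mathcal L(\tau y)\le\ell\}$, and skip the pair if $\mathcal C$ is empty. Set $y=0$ and $\hat W=0$. Repeat Steps 4–7 at most $1+\lceil64Q^2/\delta^4\rceil$ times.
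4. Project $y$ onto $\mathcal C$, obtaining $y'$ and corresponding intercepts $b$.
5. If $\|y'-y\|_2\le\delta$, record $(\tau,\ell,y',b,\hat W)$ and go to the next pair.
6. Set $c=(y'-y)/\|y'-y\|_2$ and $\lambda_0=\min\{m,\max\{\rho,\langle c,y'\rangle\}\}$. Obtain $(W',\hat y)$ from $\mathrm{Price}(c,(1-\epsilon)\lambda_0)$.
7. Set $y\leftarrow(1-\alpha)y+\frac{\alpha}{1-5\epsilon}\hat y$ and $\hat W\leftarrow(1-\alpha)\hat W+\frac{\alpha}{1-5\epsilon}W'$.
8. Return the record with the smallest $\ell+\tau^2/2$.

### 5.2 Solution to the subproblem

All conjunctions in Sections 5.2 and 5.3 range over $\mathcal U$, and weights vanish outside it. Put

$$z_{s,u}=\sum_ic_{s,i}\frac{\kappa(x_i)}{\bar\kappa_i}\varphi^i_u,\qquad\Phi_u=\sum_i\varphi^i_u,\qquad\eta=\frac{\epsilon\lambda}{2m}.$$

Then $\langle c,y(W)\rangle=\sum_u\langle z_{\cdot,u},W_{\cdot,u}\rangle$. The dual of $\|\cdot\|_G$ is $\|z\|_*=\max_g\|z_g\|_2$, and $\|z_{\cdot,u}\|_*\le\Phi_u$. Lemma 2 gives $\langle\Phi,|w|\rangle\le m\Omega(w)$, so $H(c)\le m$.

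For each $u$, a deterministic finite-precision computation gives a rational vector $\omega_u$ with $\|\omega_u\|_G\le1$ and $\langle\omega_u,z_{\cdot,u}\rangle\ge\|z_{\cdot,u}\|_*-\eta\Phi_u$. It suffices to normalize a nearly largest neighborhood block of $z_{\cdot,u}$. Define the *gain* $\zeta_u=\langle\omega_u,z_{\cdot,u}\rangle+2\eta\Phi_u$. It satisfies

$$\|z_{\cdot,u}\|_*+\eta\Phi_u\le\zeta_u\le2\Phi_u.\tag{9}$$

We now define an iteration on all the weights at once. It starts from

$$(w^0_u)^p=\sum_i(h^i_u)^p,\qquad Z_v=\sum_{u\supseteq v}(w^0_u)^p,\qquad B_0=(2m/\epsilon)^{1/(p-1)}.$$

In round $k$, define

$$M^k_v=\sum_{u\supseteq v}(w^k_u)^p+B_k^pZ_v,\qquad R^k_{u,v}=\frac{\lambda a^{|v|}}{\zeta_u}\left(\frac{(w^k_u)^p}{M^k_v}\right)^{1/q},\qquad R^k_u=\sum_{v\subseteq u}R^k_{u,v}.\tag{10}$$

With $\psi(R)=(1+e^{-R})/2$, the update is

$$(w^{k+1}_u)^p=\psi(R^k_u)\,(w^k_u)^p,\qquad B_{k+1}^p=\psi(1)\,B_k^p.\tag{11}$$

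The *load* $R^k_u$ is $\lambda$ times the marginal cost of $u$ in a smoothed regularizer, divided by its gain. The background term $B_k^pZ_v$ keeps every load at most one. If $\lambda$ is below the optimum, the useful weights decay more slowly than the background and eventually dominate it. We run

$$K=\left\lceil\frac{4p}{\epsilon}\ln\!\Big(\frac{mB_0}{\epsilon}\Big(\frac{2m}{\lambda}\Big)^{1/(r-1)}\Big)\right\rceil=O\big(\epsilon^{-1}\log(N/\epsilon)\big)\tag{12}$$

rounds. Any larger number of rounds is also valid.

**Theorem 1.** *For all $v\subseteq u$ and all $k$, we have $R^0_{u,v}\le\Pi_u(v)$ and $R^k_u\le1$. Put $W_{\cdot,u}=w^K_u\omega_u$ and $U=\langle\zeta,w^K\rangle/\lambda+mB_K$. Then $U\ge2^{-K}$ and $\Omega(W)\le U$. If $\lambda\le(1-\epsilon)H(c)$, then also*

$$\langle c,y(W)\rangle\ge(1-2\epsilon)\lambda U.$$

The proof is in Appendix D.

### 5.3 Sampling the iterates

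The iteration is never carried out explicitly. We access it through two procedures:

- $\mathrm{Desc}_k(v)$ returns $u\supseteq v$ with probability $(w^k_u)^p/M^k_v$. With the remaining probability it returns a background symbol $*$.
- $\mathrm{Anc}_k(u)$ returns a multiset in which each $v\subseteq u$ occurs an independent Poisson number of times, with mean $R^k_{u,v}$.

The function $\psi$ was chosen to fit the second procedure, which returns the empty multiset with probability exactly $e^{-R^k_u}$.

**Theorem 2.** *Both procedures can be implemented exactly in expected time $28^k$ times a polynomial in the length of the input and of $c,\lambda,\epsilon$. Moreover, let $x$ be any message and let $f:\mathcal U\to[-2,2]$ be computable in polynomial time. With the same bound for $k=K$, one can draw an unbiased estimator of $\sum_u\varphi^x_uw^K_uf_u$ whose absolute value is at most $m2^{K+1}$.*

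The proof is in Appendix E.

### 5.4 Theoretical analysis

**Theorem 3 (main result).** *Fix rational $p\in(1,2]$ and $0<a<\underline\sigma$. On every instance with all $\sigma_j\ge\underline\sigma$, a randomized algorithm runs in time $(N/\epsilon)^{O(1/\epsilon)}\xi^{-O(1)}$ and returns a number $\hat J$, intercepts $b$ and a data structure. With probability at least $2/3$, there is a model $W$ with the following properties.*

1. *$J^*\le J(W,b)\le\hat J\le(1+\epsilon)J^*$.*
2. *The data structure stores the scores of $W$ on all training messages exactly.*
3. *Given any message $x$ and location $s$, it estimates the score $F_s(x)$ of $W$ within $\xi\,\kappa(x)\sqrt{2\hat J}$. A query obeys the same time bound and succeeds with probability at least $2/3$.*

The proof is in Appendix F. The error in part 3 is additive. It is a $\xi$ fraction of the largest score permitted by the norm bound $\Omega(W)\le\sqrt{2\hat J}$, and the dependence on $1/\xi$ is polynomial.

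## 6 Lower Bounds

In this section $\sigma_j\equiv1$, and there is one location with two labelled days. We first show that the implicit representation in Theorem 3 is necessary.

**Proposition 1.** *Let $a<1$ and $C=1$. Let the positive day contain only the message $V$, and the negative day only the empty message. There is a constant $c_1>0$ such that, for large $n$, every model with $J(W,b)\le2J^*$ has at least $e^{c_1n}$ nonzero weights.*

We next show that the condition on $a$ is necessary. The randomized exponential time hypothesis asserts that, for some constant $c_2>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_2\nu})$. By the sparsification lemma [18], it rules out time $2^{o(\nu)}$ even for formulas with $O(\nu)$ clauses.

**Theorem 4.** *Fix rational $a\ge1$ and $p\in(1,2]$. Under the randomized exponential time hypothesis, no randomized algorithm approximates $J^*$ within any fixed constant factor in time $N^{o(\log N)}$.*

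Both proofs are in Appendix G.

## 7 Conclusion

For the features of [1], and under the randomized exponential time hypothesis, HTNL can be approximately trained in polynomial time exactly when $a<1$. In this regime the solution may have exponential support, but it stays close enough to a mixture of product models to be sampled. The setting of the experiments in [1], unscaled counts with $a=2$, lies on the hard side.

The result concerns computational complexity. The exponent is large, and we make no claim about practical speed or forecasting accuracy. It remains open whether the time can be made polynomial in $1/\epsilon$, and whether randomness is needed.

## References

[1] L. Zhao, F. Chen, and Y. Ye. Efficient learning with exponentially-many conjunctive precursors to forecast spatial events. *IEEE Trans. Knowl. Data Eng.*

[2] F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

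[3] P. Jawanpuria, J. S. Nath, and G. Ramakrishnan. Generalized hierarchical kernel learning. *JMLR*, 16:617–652, 2015.

[4] X. Song, Z. Cai, and L. Zhao. Rethinking optimization methods for hierarchical feature selection. arXiv:2611.08991, 2026.

[5] P. Zhao, G. Rocha, and B. Yu. The composite absolute penalties family for grouped and hierarchical variable selection. *Ann. Statist.*, 2009.

[6] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.

[7] E. Cohen and M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024, 2026.

[8] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[9] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 1989.

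[10] E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control*, 1966.

[11] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.

[12] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

[13] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. In *FOCS*, 2016.

[14] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

[16] J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.*, 1992.

[17] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.*, 1996.

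[18] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[19] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

## Appendix A: Proof of Lemma 1

The norm for a single keyword is $\Omega_1(w_0,w_1)=(|w_0|^p+|w_1|^p)^{1/p}+a|w_1|$. Fix a keyword $j$, and split $w$ into $w'$ and $w''$, the weights of the conjunctions without and with $j$. Index both by subsets of $V\setminus\{j\}$. The triangle inequality for $\Omega_1$ gives

$$\Omega(w)=\sum_{v\not\ni j}a^{|v|}\,\Omega_1\big(\|w'_{D(v)}\|_p,\|w''_{D(v)}\|_p\big)\ge\Omega_1\big(\Omega(w'),\Omega(w'')\big).\tag{13}$$

Equality holds when $w'$ and $w''$ are multiples of one vector. Induction now gives multiplicativity.

The vector $h^x$ has factor $\gamma_j(1,\theta_j)$ for $j\in x$, and factor $(1,0)$ otherwise. By (3),

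$$(1+\sigma_j\theta_j)/\kappa_j=(1+\theta_j^p)^{1/p}+a\theta_j=\Omega_1(1,\theta_j).$$

Hence $\Omega(h^x)=\langle\varphi^x,h^x\rangle=1$. Finally, the left side of (4) equals

$$\frac{a^{|v|}\theta(u\setminus v)^{p-1}}{\kappa(x\setminus v)}=\frac1{\kappa(x)}\prod_{j\in v}a\kappa_j\prod_{j\in u\setminus v}\theta_j^{\,p-1},$$

which is the right side by (3). □

## Appendix B: Proof of Lemma 2

Consider one keyword and drop its index. Put $h=\gamma(1,\theta)$, $\varpi=\|h\|_p$ and $\nu=(1,\theta^p)/(1+\theta^p)$. Then $1-\varpi=ah_1\le a\varpi$, so $\varpi\ge1/(1+a)$. By (3), the one-keyword distribution is

$$\mu=\gamma(1,\sigma\theta)/\kappa=\varpi\nu+(1-\varpi)(0,1).$$

Thus $\nu_0/\mu_0=1/\varpi$ and $\nu_1\le\mu_1\le1$. With $c_0=\min\{1/(1+a),\ \underline\theta^p/(1+\underline\theta^p)\}$, we obtain

$$\varpi\ge c_0,\qquad c_0\le\nu_i/\mu_i\le1/c_0\quad(i=0,1).$$

For $f=(f_0,f_1)\ge0$, let $\Delta_\nu(f)=\|f\|_{L^p(\nu)}-\mathbb E_\nu f$, and define $\Delta_\mu$ likewise. Then

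$$\Omega_1(h_0f_0,h_1f_1)=\varpi\|f\|_{L^p(\nu)}+(1-\varpi)f_1=\mathbb E_\mu f+\varpi\Delta_\nu(f).$$

The function $t\mapsto\Delta_\nu(t,1)$ and its derivative vanish at $t=1$. Its second derivative is

$$(p-1)\nu_0\nu_1t^{p-2}(\nu_0t^p+\nu_1)^{1/p-2}.$$

This is at least $c_0^4$ times the same expression for $\mu$. Integrating twice, and using homogeneity and continuity, gives $\Delta_\nu\ge c_0^4\Delta_\mu$.

Define $r>1$ by $1/r=1-c_0^5+c_0^5/p$. The weighted AM–GM and Hölder inequalities give

$$\Omega_1(h_0f_0,h_1f_1)\ge(1-c_0^5)\|f\|_{L^1(\mu)}+c_0^5\|f\|_{L^p(\mu)}\ge\|f\|_{L^r(\mu)}.$$

For a general message, set $w_u=0$ for $u\not\subseteq x$, which cannot increase $\Omega(w)$. For $j\in x$, inequality (13) and the one-keyword bound give

$$\Omega(w)^r\ge\mu_0\big(\Omega(w')/h_0\big)^r+\mu_1\big(\Omega(w'')/h_1\big)^r.$$

Induction on $|x|$ proves (5). □

## Appendix C: Proof of Lemma 3

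Assume $|c_1|=\|c\|_\infty=1$. Put $z=\sum_ic_i\varphi^i$ and $\Lambda=\Omega^*(z)$. Let $E_i$ be the symmetric difference of $x_i$ and $x_1$.

When a tensor product is paired with $\varphi^x$, its factor $(w_0,w_1)$ at keyword $j$ contributes $w_0$ if $j\notin x$, and $(w_0+\sigma_jw_1)/\kappa_j$ if $j\in x$. Choose two factors for each keyword:

| Case | Base factor | Difference factor | $\varrho_j$ |
|---|---|---|---|
| $j\in x_1$ | $\gamma_j(1,\theta_j)$ | $\gamma_j(1,-1/\sigma_j)$ | $\gamma_j$ |
| $j\notin x_1$ | $(1,0)$ | $(0,1/\sigma_j)$ | $1/\kappa_j$ |

If $x$ agrees with $x_1$ at $j$, the base factor contributes $1$ and the difference factor contributes $0$. Otherwise both contribute $\varrho_j$, and

$$0<\varrho_j\le\bar\varrho:=(1+\underline\theta^p)^{-1/q}<1.$$

Base factors have norm $1$. Difference factors have norm at most $L=1+(1+a)/\underline\sigma$.

For $I\subseteq V$, take the difference factors on $I$ and the base factors elsewhere. Pairing this product with $z$ gives

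$$T_I=\sum_{i:\,I\subseteq E_i}c_i\varrho(E_i),\qquad|T_I|\le L^{|I|}\Lambda.$$

We also have $|T_I|\le\sum_{i:I\subseteq E_i}\bar\varrho^{|E_i|}$. The geometric mean of the two bounds yields

$$|T_I|\le\sqrt\Lambda\,L^{|I|/2}\sum_{i:\,I\subseteq E_i}\bar\varrho^{|E_i|/2}.$$

Consider the polynomial $P(t)=\sum_ic_i\varrho(E_i)t^{|E_i|}$. The messages are distinct, so $|P(0)|=1$. Also $|P|\le m$ on the unit circle. For complex $t$ with $|t-1|\le t_0:=(\bar\varrho^{-1/2}-1)/\sqrt L$,

$$|P(t)|=\Big|\sum_I(t-1)^{|I|}T_I\Big|\le\sqrt\Lambda\sum_i\big(\sqrt{\bar\varrho}\,(1+t_0\sqrt L)\big)^{|E_i|}=m\sqrt\Lambda.$$

This bound holds on an arc occupying a fraction $\vartheta=\min\{1,t_0/\pi\}$ of the unit circle. Since $\ln|P|$ is subharmonic,

$$0=\ln|P(0)|\le\vartheta\ln(m\sqrt\Lambda)+(1-\vartheta)\ln m.$$

Hence $\Lambda\ge m^{-2/\vartheta}$, and we take $\beta=\lceil2/\vartheta\rceil$. □

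## Appendix D: Proof of Theorem 1

**Loads.** A ratio of sums is at most the largest ratio of corresponding terms, so

$$\frac{(w^0_u)^p}{Z_v}\le\max_{i:\,u\subseteq x_i}\frac{(h^i_u)^p}{\|h^i_{D(v)}\|_p^p}.$$

By (4), (9) and the choice of $B_0$,

$$R^0_{u,v}\le\frac{\lambda\Phi_u}{\zeta_uB_0^{p-1}}\Pi_u(v)\le\frac{\lambda}{\eta B_0^{p-1}}\Pi_u(v)=\Pi_u(v).$$

Thus $R^0_u\le1$. Suppose all loads are at most one in round $k$. Since $\psi$ is decreasing, $M^{k+1}_v\ge\psi(1)M^k_v$. Therefore

$$R^{k+1}_u\le R^k_u\big(\psi(R^k_u)/\psi(1)\big)^{1/q}.$$

The function $R\psi(R)^{1/q}$ increases on $(0,1]$, because its logarithmic derivative is $1/R-1/(q(1+e^R))>0$. Hence $R^{k+1}_u\le1$.

**Norm.** Write $w=w^K$. As the loads are at most one,

$$\frac{\langle\zeta,w\rangle}{\lambda}\ge\sum_u\frac{\zeta_uw_uR^K_u}{\lambda}=\sum_va^{|v|}\frac{M^K_v-B_K^pZ_v}{(M^K_v)^{1/q}}\ge\sum_va^{|v|}\big((M^K_v)^{1/p}-B_KZ_v^{1/p}\big).$$

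The last step uses $M^K_v\ge B_K^pZ_v$. The final sum is at least $\Omega(w)-B_K\Omega(w^0)$. Since $w^0\le\sum_ih^i$, we have $\Omega(w^0)\le m$. Thus $\Omega(W)\le\Omega(w)\le U$. Also $U\ge B_K\ge2^{-K}$.

**Objective.** Suppose $\lambda\le(1-\epsilon)H(c)$. By (9), there is $w^\dagger\ge0$, supported on $\mathcal U$, with

$$\Omega(w^\dagger)\le1,\qquad\Lambda:=\langle\zeta,w^\dagger\rangle\ge H(c).$$

Let $\mathbb E$ denote expectation over $u$ drawn with probability $\zeta_uw^\dagger_u/\Lambda$. Hölder's inequality, applied for each $v$, gives

$$\mathbb E R^k_u=\frac\lambda\Lambda\sum_va^{|v|}\sum_{u\supseteq v}w^\dagger_u\left(\frac{(w^k_u)^p}{M^k_v}\right)^{1/q}\le\frac\lambda\Lambda\Omega(w^\dagger)\le1-\epsilon.$$

The function $\ln\psi$ is convex, with slope $-1/(1+e)\le-1/4$ at $1$. So $\ln\psi(R)\ge\ln\psi(1)+(1-R)/4$ for $R\le1$. Summing over the rounds,

$$\mathbb E\ln\frac{w_u}{w^0_u}\ge\ln\frac{B_K}{B_0}+\frac{K\epsilon}{4p}.\tag{14}$$

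Next use $\zeta\le2\Phi$, $w^0\ge h^i$ and Lemma 2:

$$\mathbb E\Big(\frac{w^\dagger_u}{w^0_u}\Big)^{r-1}\le\frac2\Lambda\sum_i\sum_{u\subseteq x_i}\varphi^i_u(w^\dagger_u)^r(h^i_u)^{1-r}\le\frac{2m}{\lambda}.\tag{15}$$

Jensen's inequality therefore bounds $\mathbb E\ln(w^\dagger_u/w^0_u)$ by $\ln(2m/\lambda)/(r-1)$. A second application, together with (14) and (12), gives

$$\langle\zeta,w\rangle\ge\Lambda\,\mathbb E\frac{w_u}{w^\dagger_u}\ge\lambda\frac{B_K}{B_0}e^{K\epsilon/(4p)}\Big(\frac{2m}{\lambda}\Big)^{-1/(r-1)}\ge\frac{\lambda mB_K}{\epsilon}.$$

Hence $mB_K\le\epsilon U$ and $\langle\zeta,w\rangle\ge(1-\epsilon)\lambda U$. Finally,

$$\langle c,y(W)\rangle=\langle\zeta,w\rangle-2\eta\langle\Phi,w\rangle\ge(1-\epsilon)\lambda U-2\eta mU=(1-2\epsilon)\lambda U.\qquad\square$$

## Appendix E: Proof of Theorem 2

**Round zero.** The numbers $\|h^i_{D(v)}\|_p^p$ are explicit products, so $Z_v$ and $R^0_{u,v}$ can be computed in polynomial time.

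$\mathrm{Desc}_0(v)$ returns $*$ with probability $B_0^p/(1+B_0^p)$. Otherwise it picks $i$ with probability proportional to $\|h^i_{D(v)}\|_p^p$. It then adds each $j\in x_i\setminus v$ to $v$ independently with probability $\theta_j^p/(1+\theta_j^p)$.

$\mathrm{Anc}_0(u)$ draws a Poisson$(1)$ number of independent samples from $\Pi_u$. It keeps each sample $v$ with probability $R^0_{u,v}/\Pi_u(v)$, which is at most one by Theorem 1.

**A Bernoulli factory.** Suppose we can flip a coin with unknown heads probability $\chi$, and let $\nu\in[-1,1]$. Draw $j\ge1$ with probability $2^{-j}$ and flip the coin $j$ times. If all flips are heads, output heads with probability $\frac12\big(1+(-1)^j\binom\nu j\big)$. Otherwise output a fair coin.

This is well defined because $|\binom\nu j|\le1$. It uses two flips in expectation, and its heads probability is

$$\frac12+\frac12\sum_{j\ge1}\binom\nu j\Big(-\frac\chi2\Big)^j=\frac12\Big(1-\frac\chi2\Big)^\nu.\tag{16}$$

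**From round $k$ to round $k+1$.** All calls use fresh randomness. Put

$$\chi_u=1-e^{-R^k_u},\qquad\chi_*=1-e^{-1},\qquad\bar\chi_v=\mathbb E_{u\sim\mathrm{Desc}_k(v)}\,\chi_u.$$

A $\chi_u$-coin costs one call, since it tests whether $\mathrm{Anc}_k(u)$ is nonempty. A $\chi_*$-coin is explicit, and a $\bar\chi_v$-coin costs at most two calls. Equation (11) gives

$$\psi(R^k_u)=1-\frac{\chi_u}2,\qquad\frac{M^{k+1}_v}{M^k_v}=1-\frac{\bar\chi_v}2,\qquad R^{k+1}_{u,v}=R^k_{u,v}\Big(1-\frac{\chi_u}2\Big)^{1/q}\Big(1-\frac{\bar\chi_v}2\Big)^{-1/q}.$$

For $\mathrm{Desc}_{k+1}(v)$, draw $u$ from $\mathrm{Desc}_k(v)$ and reject it if a $\chi_u$-coin and a fair coin both show heads. Repeat until acceptance. The output has the required law, including at $*$. The expected number of trials is at most two, so the expected number of calls is at most four.

For $\mathrm{Anc}_{k+1}(u)$, merge four independent outputs of $\mathrm{Anc}_k(u)$. For each point $v$, run (16) on $\chi_u$ with exponent $1/q$, and on $\bar\chi_v$ with exponent $-1/q$. Keep the point if both give heads. Independent thinning preserves the Poisson property, and the resulting means are exactly $R^{k+1}_{u,v}$.

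Since $R^k_u\le1$, at most four points are examined in expectation. The expected number of calls is thus at most $4+4(2+4)=28$. These bounds hold for every argument. The worst expected costs $T_k$ therefore satisfy $T_{k+1}\le28T_k+\mathrm{poly}$.

**Estimation.** The number $A=\sum_i\langle\varphi^x,h^i\rangle$ is explicit, and $0<A\le m$ by Lemmas 1 and 2. Draw $u$ with probability $\varphi^x_u\sum_ih^i_u/A$, which is an explicit mixture of product distributions. For each $k<K$, use (16) to flip a coin with heads probability $\frac12\psi(R^k_u)^{1/p}$.

All these coins show heads with probability $2^{-K}w^K_u/w^0_u$. In that case output

$$2^KAf_u\,w^0_u\Big/\sum_ih^i_u,$$

and otherwise output zero. This has the required mean. Its absolute value is at most $m2^{K+1}$, because $w^0\le\sum_ih^i$.

**Precision.** Each elementary probability above can be computed to $l$ bits in time polynomial in $l$ and the input length. Indeed, the $\theta_j$ are found by bisection, and all divisors have logarithms of polynomial size. Comparing such a probability with a lazily generated uniform number gives an exact draw in expected polynomial time. □

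## Appendix F: Proof of Theorem 3

**Implementing Price.** Let $W$ and $U$ be as in Theorem 1. The entries of $y(W)$ are scaled sums of the form in Theorem 2, with $f_u=(\omega_u)_s$. The quantity $\langle\zeta,w^K\rangle$ is a sum of $m$ such terms, with $f_u=\zeta_u/\Phi_u$.

Since $U\ge2^{-K}$ and $\lambda\ge\rho/2$, Hoeffding's inequality lets us find a rational $\hat U\in[U,(1+\epsilon)U]$ and a rational $\hat y$ within $\delta$ of $y(W/\hat U)$. The expected time is $2^{O(K)}\mathrm{poly}(N/\xi)$, for any inverse-polynomial failure probability. By Theorem 1, $W'=W/\hat U$ satisfies (7) and (8). It is described by $(c,\lambda,\hat U)$.

Algorithm 1 makes $\mathrm{poly}(N/\xi)$ calls, so we may assume that they all succeed. Each projection is a rational convex quadratic program, which can be solved exactly in polynomial time [19]. Step 7 increases bit lengths only additively. By (12), the total expected time is as claimed. A time cutoff makes the bound worst-case, at a small constant loss in success probability.

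**The grid contains a good pair.** Assume some location has both labels. Clearly $J^*\le J_1$. If $J(W,b)<C$, then the forecasts for a positive and a negative day at that location differ by more than one. Lemma 2 then gives $M\kappa(V)\Omega(W)>1$. As $\kappa_j<\sigma_j/a$, it follows that $J^*\ge J_0$.

Let $W^*$ be optimal. Rounding its norm and loss up to the grid gives a pair with

$$\tau\ge\Omega(W^*),\qquad\ell\ge\mathcal L(y(W^*)),\qquad\ell+\tau^2/2\le(1+\epsilon)^2(1+2\epsilon)J^*.$$

**This pair is recorded.** The point $y^*=y(W^*)/\tau$ lies in $\mathcal Y\cap\mathcal C$. In Step 6, the projection property gives $\langle c,y'\rangle\le\langle c,y^*\rangle\le H(c)$. Since also $\rho\le H(c)\le m$, we have $\langle c,y'\rangle\le\lambda_0\le H(c)$.

Put $\tilde y=\hat y/(1-5\epsilon)$. By (7), (8) and $\delta\le\epsilon\lambda_0$,

$$\langle c,\tilde y\rangle\ge\frac{(1-3\epsilon)(1-\epsilon)\lambda_0-\delta}{1-5\epsilon}\ge\lambda_0\ge\langle c,y'\rangle.$$

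Both $\tilde y$ and $y$ have norm at most $4\sqrt Q$, by (6). Let $d=\|y'-y\|_2>\delta$. Then $\langle c,\tilde y-y\rangle\ge d$, so the updated point satisfies

$$\|y'-y-\alpha(\tilde y-y)\|_2^2\le d^2-2\alpha d^2+64Q\alpha^2\le d^2-\frac{\delta^4}{64Q}.$$

The initial squared distance to $\mathcal C$ is at most $\|y^*\|_2^2\le Q$. Hence Step 5 records the pair within the iteration limit.

**Every record yields a model.** Using only (7), any record satisfies

$$\Omega(\hat W)\le\frac1{1-5\epsilon}\le1+10\epsilon,\qquad\|y(\hat W)-y'\|_2\le\frac{\delta}{1-5\epsilon}+\delta\le\xi\rho.$$

By (6), there is a correction $E$ with $y(E)=y'-y(\hat W)$ and $\Omega(E)\le\xi$. The model $\tau(\hat W+E)$ has normalized training scores exactly $\tau y'$. With intercepts $b$, its objective is at most

$$\hat J:=(1+11\epsilon)^2(\ell+\tau^2/2).$$

For the returned record, $\hat J\le(1+O(\epsilon))J^*$.

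For a new message $x$, the correction contributes at most $\xi\tau\kappa(x)$ to the score, by Lemma 2. So it need not be computed. Theorem 2 estimates the contribution of $\tau\hat W$ to the same accuracy within the stated time. Since $\tau\le\sqrt{2\hat J}$, decreasing $\epsilon$ and $\xi$ by constant factors completes the proof. □

## Appendix G: Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Here all $\kappa_j$ equal one constant $\kappa>1$. The model $h^V$ has norm one and separates the two scores by at least $\kappa^n-1$. Hence $J^*\le2/(\kappa^n-1)^2$.

Suppose $J(W,b)\le2J^*<1$, and let $A$ be the support of $W$. The two scores differ by more than one. Hölder's inequality and Lemma 2 give

$$1<\sum_u|W_u|\le\kappa^n\mu^V(A)^{1-1/r}\,\Omega(W)\le\frac{\sqrt8\,\kappa^n}{\kappa^n-1}\,\mu^V(A)^{1-1/r}.$$

So $\mu^V(A)$ is bounded below by a positive constant. Every point has $\mu^V$-probability at most $\max\{\mu_0,\mu_1\}^n$, which proves the claim. □

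*Proof of Theorem 4.* Take a 3-CNF formula with $L=O(\nu)$ clauses and, after padding, $\nu=k^2$ variables. Fix a small rational constant $\epsilon>0$.

**Keywords.** Divide the variables into $k$ blocks of size $k$. For each assignment to each block, create $R=\lceil k^q\rceil$ keywords, called its copies.

For a keyword set $A$, let $I_A(u)=\mathbf 1[u\cap A=\emptyset]$. This is the feature vector of the single message $V\setminus A$, and $I_AI_{A'}=I_{A\cup A'}$. For a literal $l$, let $A_l$ consist of the keywords whose assignment makes $l$ false. Identify each block with its set of keywords, and define

$$\mathrm{viol}=\frac1L\sum_{\text{clauses}}\ \prod_{l\in\text{clause}}(1-I_{A_l}),\qquad\mathrm{hit}=\prod_{\text{blocks }A}(1-I_A).$$

**Messages.** Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt{L/\epsilon}\rceil$, and put

$$P=\frac{T_d(1+2/L-2\,\mathrm{viol})}{T_d(1+2/L)}.$$

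Then $P(u)=1$ when $\mathrm{viol}(u)=0$. Since $T_d(1+t)\ge1+d^2t$ for $t\ge0$, we have $|P(u)|\le\epsilon$ when $\mathrm{viol}(u)\ge1/L$.

Expand $P=\sum_Ac_AI_A$, which takes time $2^{O(d\log L)}=2^{o(\nu)}$. The argument of $T_d$ has coefficients of total absolute value at most $19$. The Chebyshev recurrence therefore gives $\Gamma:=\sum_A|c_A|\le39^d$.

Draw $M=\lceil10\nu\Gamma^2/\epsilon^2\rceil$ sets $A$ independently with probabilities $|c_A|/\Gamma$. Let $\tilde P$ be the average of the corresponding terms $\Gamma\,\mathrm{sign}(c_A)I_A$. Both $P$ and $\tilde P$ depend on $u$ only through which of the $2\nu$ sets $A_l$ it meets. Hoeffding's inequality and a union bound over $4^\nu$ patterns give $\|\tilde P-P\|_\infty\le\epsilon$ with probability $1-o(1)$.

The vector $z=(M/\Gamma)\,\mathrm{hit}\cdot\tilde P$ is a sum of $2^kM$ terms $\pm I_A$. For each term, put the message $V\setminus A$ into the day whose label is its sign. Then $z$ is the difference of the two days' feature vectors. Set

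$$\Lambda_0=2\epsilon a^{-k}M/\Gamma,\qquad C=2/\Lambda_0^2.$$

The instance has length $N=2^{O(\sqrt\nu)}$. Minimizing (2) over the intercept and over models of each norm gives

$$J^*=\min_{\tau\ge0}\Big\{C\big(2-\tau\Omega^*(z)\big)_++\tau^2/2\Big\}.\tag{17}$$

**Unsatisfiable formulas.** If $z_u\ne0$, then $u$ meets every block, so $|u|\ge k$. Choosing one keyword of $u$ in each block gives an assignment, and it violates some clause. Hence $\mathrm{viol}(u)\ge1/L$ and $|z_u|\le2\epsilon M/\Gamma$.

Since $\Omega(w)\ge\sum_ua^{|u|}|w_u|$ and $a\ge1$, we obtain $\Omega^*(z)\le\Lambda_0$. Equation (17) then gives $J^*\ge C$.

**Satisfiable formulas.** Fix a satisfying assignment. Give weight $R^{-k}$ to each of the $R^k$ conjunctions that contain exactly one copy of its restriction to each block. The resulting vector $w$ satisfies

$$\langle z,w\rangle\ge(1-\epsilon)M/\Gamma,\qquad\Omega(w)=\sum_{j=0}^k\binom kj(aR)^jR^{-k+(k-j)/p}=(a+R^{-1/q})^k\le3a^k.$$

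Thus $\Omega^*(z)\ge(1-\epsilon)\Lambda_0/(6\epsilon)$. Taking $\tau=2/\Omega^*(z)$ in (17) gives $J^*\le C\big(6\epsilon/(1-\epsilon)\big)^2$.

For small enough $\epsilon$, the ratio between the two cases exceeds any prescribed constant. A constant-factor approximation in time $N^{o(\log N)}$ would therefore decide the formula in time $2^{o(\nu)}$. □
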